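# The Optimal Input-Independent Baseline on a Reused Test Set: The Blockwise Dutch Draw

Claude

*Autonomous unpublished manuscript*

## Abstract

A test score is evidence of learning only if it is hard to obtain without the features. Pries et al. (2023) proved that, on a shuffled test set, the Dutch Draw is the best input-independent classifier for every positional-invariant measure. Their theorem covers classifiers that have never been evaluated on that test set. We extend it to classifiers that first receive $k$ adaptively chosen evaluations. For every monotone positional-invariant measure, every class ratio and every attainable score, we determine the number of evaluations needed to reach that score, up to a universal constant factor. A *blockwise Dutch Draw* attains this number without adaptivity. The key step is an information inequality that does not depend on the size $M$ of the test set. At a fixed class ratio, the largest gain over the Dutch Draw baseline is of order $k\log k/M$ for the $F_\beta$ score and $\sqrt{k\log k/M}$ for the Matthews correlation coefficient.

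## 1 Introduction

How high can a classifier score without looking at the features? A model that does not exceed this level has given no sign that it learned anything. Van de Bijl et al. (2025) proposed the *Dutch Draw* as a reference point. It labels a uniformly random subset of the samples positive, with the size of the subset tuned to the performance measure. Pries et al. (2023) proved that no *input-independent* classifier has a better expected score on a shuffled test set, for any measure that ignores the order of the samples.

However, test sets are reused. A classifier that has seen the scores of $k$ earlier submissions can beat the Dutch Draw while still ignoring all features. Blum and Hardt (2015) showed that accuracy on $M$ samples can be raised in this way by order $\sqrt{k/M}$. The description-length argument of Dwork et al. (2015) charges $\log(M+1)$ for each evaluation and limits the gain to order $\sqrt{k\log M/M}$. Feldman et al. (2019) and Acharya and Suresh (2020) obtained bounds that match up to logarithmic factors for any number of classes. The latter also removed the logarithm for $k=1$ and asked about larger $k$. These results concern accuracy with equally likely classes. The cost of a perfect prediction is known from coin weighing (Erdős and Rényi, 1963; Grebinski and Kucherov, 2000; Bshouty, 2009).

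The theorem of Pries et al. covers all measures and all class ratios at once, and we aim for similar generality. Even an exact answer for accuracy would not be enough for this. Many measures reward a short list of reliable predictions, and a classifier may search an arbitrarily large test set for such a list. We therefore need bounds in which $M$ does not occur.

In short, this paper:

- assigns an explicit *price* to every confusion matrix, and proves that the expected price reached with $k$ evaluations is $O(k+1)$;
- shows that a blockwise Dutch Draw matches this bound, so that it is optimal up to a constant factor in the number of evaluations for every monotone positional-invariant measure;
- derives the exact order of the gain over the Dutch Draw for commonly used measures.

Section 2 fixes notation and proves the information inequalities. Section 3 specifies the classifiers, the measures and the meaning of optimality. Section 4 introduces the blockwise Dutch Draw. Section 5 states and proves the main result, and Section 6 discusses its limits.

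## 2 Preliminaries

We first recall the Dutch Draw and some facts about random permutations. Then we study *linear transcripts*, on which the main proof rests. Logarithms are natural, $H$ denotes entropy, $I$ denotes mutual information, and $[n]=\{1,\dots,n\}$. We write $a\lesssim b$ for $a=O(b)$, and $a\asymp b$ if also $b\lesssim a$.

### 2.1 Performance measures and the Dutch Draw

The label vector $\mathbf Y\in\{0,1\}^M$ has $P\ge1$ ones and $N=M-P\ge1$ zeros, and $p=P/M$. The test labels are $\mathbf Y_\pi$, where $\pi$ is a uniformly random permutation. A prediction $\hat{\mathbf Y}\in\{0,1\}^M$ has $\hat P$ ones, of which $\mathrm{TP}$ are true positives.

A measure $\mu(\hat{\mathbf Y},\mathbf Y)$ is *positional-invariant* if it is unchanged when both arguments are permuted in the same way. Given $M$ and $P$, it is then a function of $(\hat P,\mathrm{TP})$. We always maximize; to minimize, use $-\mu$. Undefined cases receive the worst value of the measure.

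A Dutch Draw classifier outputs a uniformly random vector with a prescribed number of ones. Its expected score is the same for every order of the labels. The best such expected score is the *Dutch Draw baseline*.

### 2.2 Permutations and random subsets

We use three published facts.

**(F1)** For every real function $f$ of the shuffled labels,
$$\operatorname{Var}f\le\frac1{2M}\sum_{a<b}\mathbb E(f-f^{ab})^2,$$
where $f^{ab}$ is the value after swapping positions $a$ and $b$. This is the spectral gap of random transpositions (Diaconis and Shahshahani, 1981).

**(F2)** A hypergeometric variable $\xi$ is distributed as a sum of independent Bernoulli variables (Vatutin and Mikhailov, 1982). If its variance is $\sigma^2>0$, its fourth central moment is thus at most $3\sigma^4+\sigma^2$. Hölder's inequality then gives $\mathbb E|\xi-\mathbb E\xi|\ge\sigma/\sqrt{3+\sigma^{-2}}$.

**(F3)** A uniformly random subset of $d$ nonzero real numbers has sum zero with probability at most $2^{-d}\binom d{\lfloor d/2\rfloor}\le(d+1)^{-1/2}$ (Erdős, 1945).

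### 2.3 Linear transcripts

A *linear strategy* with $k\ge1$ rounds assigns to each history $(\tau_1,\dots,\tau_{r-1})\in\mathbb Z^{r-1}$, $r\le k$, a query $a_r\in\{-1,0,1\}^n$. On input $\zeta\in\mathbb Z^n$, the answer is $\tau_r=\langle a_r,\zeta\rangle$. The $k$ answers form the *transcript* $T(\zeta)$. For $\tau\in\mathbb Z^k$, let $A_\tau$ be the $k\times n$ matrix of the queries chosen along $\tau$. Induction on the rounds gives
$$T(\zeta)=\tau\iff A_\tau\zeta=\tau.\tag{1}$$

Let $Z$ be uniform on $\{0,1\}^n$ and write $T=T(Z)$. Independently of $Z$, let $U\subseteq[n]$ contain each index independently with probability $t$. Define
$$G(t)=\sum_{i=1}^n\mathbb E_U\,I\big(Z_i;T\mid Z_{[n]\setminus(U\cup\{i\})}\big).$$
Since $I(Z_i;T\mid Z_V)=I(Z_i;T,Z_V)$ for $i\notin V$, the function $G$ is nonincreasing. Every set function $f$ satisfies
$$\frac{d}{dt}\mathbb Ef(U)=\sum_i\mathbb E\big[f(U\cup\{i\})-f(U\setminus\{i\})\big].\tag{2}$$
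Taking $f(U)=H(T\mid Z_{U^c})$ gives a form of the area theorem of Ashikhmin et al. (2004):
$$\int_t^1G=H(T)-\mathbb E_UH(T\mid Z_{U^c}).\tag{3}$$

#### A bound that does not depend on the number of bits

Both entropies in (3) can be of order $k\log n$. We show that they nearly cancel, by comparing each with the same combinatorial quantity. Let $\mathcal N(A)$ be the number of index sets, including the empty set, whose columns in $A$ are linearly independent. Let $A|_U$ consist of the columns indexed by $U$.

The first part of the next lemma uses the Fourier method of Halász (1977); see also Ferber et al. (2022). Counting in a matroid through marginal entropies appears in Anari et al. (2018).

**Lemma 1.** *For every integer matrix $A$ with $k$ rows, every $b\in\mathbb Z^k$ and every $0<t\le1$,*
$$\mathbb P(AZ=b)\le\sqrt{e^k/\mathcal N(A)},\qquad \mathbb E_U\log\mathcal N(A|_U)\ge\log\mathcal N(A)-2k\log(1/t).$$

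*Proof.* Zero columns affect neither claim, so we delete them. Let $c_i>0$ be the probability that a uniformly random independent set contains $i$. Then $\sum_ic_i\le k$. Also $c_i\le1/2$, because removing $i$ maps the independent sets that contain $i$ injectively to those that do not. By subadditivity of entropy,
$$\log\mathcal N(A)\le\sum_i\big(c_i\log(1/c_i)+c_i\big)\le k+\sum_ic_i\log(1/c_i).\tag{4}$$

Let $g_i(\theta)=|\cos(\pi\langle Ae_i,\theta\rangle)|$ for $\theta\in[0,1]^k$. Fourier inversion and Hölder's inequality give
$$\mathbb P(AZ=b)\le\int\prod_ig_i\le\prod_{S\text{ independent}}\Big(\int\prod_{i\in S}g_i^{1/c_i}\Big)^{1/\mathcal N(A)}.$$
For an independent set $S$ and uniform $\theta$, the variables $\langle Ae_i,\theta\rangle \bmod 1$, $i\in S$, are independent and uniform, since all their nontrivial joint Fourier coefficients vanish. Moreover,
$$\int_{-1/2}^{1/2}|\cos\pi y|^{1/c}\,dy\le\int_{\mathbb R}e^{-\pi^2y^2/(2c)}\,dy\le\sqrt c.$$
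Hence $\mathbb P(AZ=b)\le\prod_ic_i^{c_i/2}$, and (4) gives the first claim.

Let $c_i(U)$ be the corresponding probabilities for $A|_U$. Deleting $i\in U$ multiplies $\mathcal N(A|_U)$ by $1-c_i(U)$. By (2),
$$\frac d{dt}\mathbb E\log\mathcal N(A|_U)=\frac1t\,\mathbb E\sum_{i\in U}\log\frac1{1-c_i(U)}\le\frac{2k}t.$$
Integrating from $t$ to $1$ gives the second claim. ∎

**Lemma 2.** *For every linear strategy with $k$ rounds, every $n$ and every $0<t\le1/2$,*
$$\int_t^1G\le k\log(16ek/t^2).$$

*Proof.* Write $\mathcal I=\int_t^1G$. Given $Z_{U^c}$, the event $T=\tau$ prescribes the value of $(A_\tau|_U)Z_U$, by (1). Since $U$ is independent of $T$, the two parts of Lemma 1 give
$$\mathbb E_UH(T\mid Z_{U^c})\ge\tfrac12\mathbb E\log\mathcal N(A_T|_U)-\tfrac k2\ge\tfrac12\mathbb E\log\mathcal N(A_T)-k\log\tfrac1t-\tfrac k2.\tag{5}$$

To bound $H(T)$, we give each transcript a Gaussian weight. Let $K_\tau=\mathrm{Id}+A_\tau A_\tau^{\mathsf T}$, with Cholesky factorization $K_\tau=L_\tau L_\tau^{\mathsf T}$. The diagonal entries $\sigma_r$ of $L_\tau$ are at least $1$, because $K_\tau\succeq\mathrm{Id}$. Put
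$$\eta(\tau)=L_\tau^{-1}\big(\tau-\tfrac12A_\tau\mathbf 1\big),\qquad \omega(\tau)=\prod_{r=1}^k\frac{e^{-\eta_r^2/2}}{4\sigma_r}.$$
The first $r$ rows of $L_\tau$ depend only on $\tau_1,\dots,\tau_{r-1}$. Thus $\eta_r=(\tau_r-\gamma_r)/\sigma_r$, where $\gamma_r$ and $\sigma_r$ depend only on these earlier answers. Consequently,
$$\sum_{\tau_r\in\mathbb Z}e^{-\eta_r^2/2}\le1+\sigma_r\sqrt{2\pi}\le4\sigma_r.$$
Summing over $\tau_k,\dots,\tau_1$ in this order gives $\sum_\tau\omega(\tau)\le1$. By Gibbs' inequality,
$$H(T)\le k\log4+\tfrac12\mathbb E\log\det K_T+\tfrac12\mathbb E\|\eta(T)\|^2.\tag{6}$$

Each column of $A=A_T$ has squared norm at most $k$. Expansion in principal minors and Hadamard's inequality give
$$\det K_T=\det(\mathrm{Id}+A^{\mathsf T}A)=\sum_{S\subseteq[n]}\det\big((A|_S)^{\mathsf T}A|_S\big)\le k^k\mathcal N(A).$$
Next, let $v=\mathbb E[Z\mid T]-\frac12\mathbf 1$. By (1), $T-\frac12A\mathbf 1=Av$, so
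$$\|\eta(T)\|^2=v^{\mathsf T}A^{\mathsf T}(\mathrm{Id}+AA^{\mathsf T})^{-1}Av\le\|v\|^2.$$
Pinsker's inequality gives $\mathbb E\|v\|^2\le G(1)/2$. This is at most $\mathcal I$, since $G$ is nonincreasing and $t\le1/2$. Subtracting (5) from (6) now yields
$$\mathcal I\le k\log4+\tfrac k2\log k+k\log\tfrac1t+\tfrac k2+\tfrac12\mathcal I,$$
which is the claim. ∎

#### From correlation to information

The next lemma says that a small correlation between $T$ and a bit forces much more information once most other bits are revealed. It is an adaptive analogue of the convolution inequalities of Stam (1959) and Kagan (2001). Its product structure resembles that used for communication protocols by Jayram (2009).

**Lemma 3.** *For every integer $m\ge1$ and all functions $\lambda_i:\mathbb Z^k\to[-1,1]$,*
$$\sum_i\mathbb E\big[\lambda_i(T)(2Z_i-1)\big]\le4G(1/m)+\frac1m\sum_i\mathbb E\lambda_i(T)^2.$$

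*Proof.* Fix $i$ and a partition $V_1,\dots,V_m$ of $[n]\setminus\{i\}$, with empty parts allowed. Let $Z^{(l)}$ equal $Z$ on $V_l$ and zero elsewhere. For each fixed $\tau$, let $f_{\tau,l}$ be the unconditional probability mass function of $A_\tau Z^{(l)}$. Put $h=(1-2Z_i)e_i$, so that adding $h$ to $Z$ flips bit $i$. Define
$$\rho_l=\frac{f_{T,l}(A_TZ^{(l)}-A_Th)}{f_{T,l}(A_TZ^{(l)})},\qquad\Lambda=\sum_{l=1}^m\log\frac{1+\rho_l}2.$$
By (1) and Bayes' rule, the posterior probability of the realized value of $Z_i$, given $T$ and the bits outside $V_l\cup\{i\}$, is $1/(1+\rho_l)$. Therefore
$$-\mathbb E\Lambda=\sum_lI\big(Z_i;T\mid Z_{[n]\setminus(V_l\cup\{i\})}\big)=:D.$$

We claim that, for all $c\in\{0,1\}$, $\tau\in\mathbb Z^k$ and $S\subseteq[m]$,
$$\mathbb E\Big[\mathbf 1_{\{T=\tau\}}\prod_{l\in S}\rho_l\;\Big|\;Z_i=c\Big]\le\mathbb P\big(T(Z+|S|h)=\tau\mid Z_i=c\big).\tag{7}$$
For fixed $\tau$, the vectors $A_\tau Z^{(l)}$ are independent. The left side is therefore the sum of
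$$\prod_{l\in S}f_{\tau,l}(y_l-A_\tau h)\prod_{l\notin S}f_{\tau,l}(y_l)$$
over all $(y_l)$ with $cA_\tau e_i+\sum_ly_l=\tau$ and all $f_{\tau,l}(y_l)>0$. Without the positivity restriction, the sum equals $\mathbb P(A_\tau(Z+|S|h)=\tau\mid Z_i=c)$. This proves (7), because (1) holds for all integer inputs.

Summing (7) over $\tau$ and averaging over $S$ gives $\mathbb Ee^\Lambda\le1$. With $\psi(y)=e^y-1-y\ge0$, it follows that $\mathbb E\psi(\Lambda)\le D$. We also have
$$-y\le\psi(y)+\sqrt{2\psi(y)}.\tag{8}$$
This is clear for $y\ge0$. For $y<0$, put $u=1-e^y=-y-\psi(y)$ and note that $\psi(y)=-\log(1-u)-u\ge u^2/2$.

Write $\lambda=\lambda_i(T)$, and let $\mathcal E$ be the event $\lambda(2Z_i-1)>0$. With $S=\{l\}$, inequality (7) says that $\mathbb E[\mathbf 1_{\{T=\tau,Z_i=c\}}\rho_l]\le\mathbb P(T=\tau,Z_i=1-c)$. Hence
$$\mathbb E[\lambda(2Z_i-1)]\le\mathbb E\big[|\lambda|\mathbf 1_{\mathcal E}(1-\rho_l)\big].$$
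Use $1-\rho_l\le-2\log\frac{1+\rho_l}2$, average over $l$, and apply (8):
$$\mathbb E[\lambda(2Z_i-1)]\le\frac2m\mathbb E\big[-|\lambda|\mathbf 1_{\mathcal E}\Lambda\big]\le\frac2m\mathbb E\big[2\psi(\Lambda)+\tfrac12\lambda^2\big]\le\frac{4D+\mathbb E\lambda^2}m.$$
Finally, assign the indices to the parts independently and uniformly. The expectation of $D/m$ is then the $i$th term of $G(1/m)$. Summing over $i$ finishes the proof. ∎

## 3 Essential conditions

A statement about optimality needs a class of competitors, a class of measures and a criterion. We treat these in turn.

### 3.1 Tuned input-independent classifier

A *$k$-tuned* classifier knows $M$ and $P$, may randomize, and does not use the features. It submits $k$ vectors in $\{0,1\}^M$, one at a time. After each submission it is told the number of true positives against $\mathbf Y_\pi$, which determines the score under every positional-invariant measure. We call this an *evaluation*. Submissions may depend on earlier answers. At the end, the classifier outputs a prediction $\hat{\mathbf Y}$.

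Let $V_k(\mu)$ be the largest value of $\mathbb E\mu(\hat{\mathbf Y},\mathbf Y_\pi)$ over all $k$-tuned classifiers. The $0$-tuned classifiers are the input-independent ones. In this notation, the theorem of Pries et al. (2023) states that $V_0(\mu)$ equals the Dutch Draw baseline for every positional-invariant $\mu$.

### 3.2 Monotone measure

A positional-invariant measure is *monotone* if, for fixed $\hat P$, it is nondecreasing in $\mathrm{TP}$. No continuity is required, and the dependence on $\hat P$ is arbitrary.

#### Examples of monotone measures

Accuracy, balanced accuracy, precision, recall and Cohen's kappa are monotone. So are the $F_\beta$ score, the threat score and the Matthews correlation coefficient:
$$F_\beta=\frac{(1+\beta^2)\mathrm{TP}}{\beta^2P+\hat P},\qquad \mathrm{TS}=\frac{\mathrm{TP}}{P+\hat P-\mathrm{TP}},\qquad \mathrm{MCC}=\frac{M\cdot\mathrm{TP}-\hat PP}{\sqrt{\hat P(M-\hat P)PN}}.$$

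### 3.3 Defining optimality

With enough evaluations a classifier learns all labels. We therefore compare classifiers by the number of evaluations they need. For an attainable score $z$, let $k^*_\mu(z)$ be the least $k$ for which some $k$-tuned classifier scores at least $z$ with probability at least $1/2$.

We will express this number through the confusion matrix. Define
$$\Delta=\mathrm{TP}-\frac{\hat PP}M,\qquad\nu=\frac{\min(\hat P,M-\hat P)\,\min(P,N)}M.$$
Thus $\Delta$ is the *excess* of true positives over a Dutch Draw of the same size, and $\nu$ is the smallest expected entry in the confusion matrix of that Dutch Draw. Put
$$s=\nu+|\Delta|,\qquad\varepsilon=\frac{|\Delta|}s,\qquad\chi=\frac{\Delta^2}s,\qquad Q=\frac{\chi}{\log(e+s)}\,\log\frac1{\varepsilon(1-\varepsilon)}.\tag{9}$$
If $\Delta=0$, set $\varepsilon=\chi=Q=0$. Otherwise $0<\varepsilon<1$. We call $Q$ the *price* of the prediction. The price of a score is
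$$Q_\mu(z)=\min\{Q(\hat{\mathbf Y},\mathbf Y):\mu(\hat{\mathbf Y},\mathbf Y)\ge z\}.$$

Flipping all predictions, or all labels, changes the sign of $\Delta$ and preserves $\nu$. It therefore preserves every quantity in (9). It also preserves the information given by an evaluation.

#### Examples of prices

For fixed $p$, correcting $d\le\min(P,N)$ errors of a constant prediction gives $\nu\asymp\Delta\asymp d$. The price is of order $d/\log(e+d)$, however large $M$ is. For $P\le M/2$, the perfect prediction has a price of order $P\log(M/P)/\log(e+P)$, which is the classical complexity of coin weighing.

## 4 Blockwise Dutch Draw classifier

A *blockwise Dutch Draw classifier* works in three steps.

1. It fixes disjoint blocks of positions.
2. It uses evaluations, all chosen in advance, to find the number of positives in each block.
3. It performs a separate Dutch Draw in each block and in the remaining positions, with sizes that depend on these counts.

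With no blocks, this is an ordinary Dutch Draw. Acharya and Suresh (2020) also predict block by block, spending one evaluation on each block. Coin weighing makes the second step cheaper. The following bound is of a known type (Grebinski and Kucherov, 2000), and we include a proof for completeness.

**Lemma 4.** *Let $B,R\ge1$ be integers, $u=\min(B,R)$ and $v=\max(B,R)$. For any $B$ disjoint blocks, there are*
$$O\Big(\frac{u\log(ev/u)}{\log(R+1)}\Big)$$
*nonadaptive evaluations that determine all block counts whenever their sum is at most $R$.*

*Proof.* Put $\ell=\log(ev/u)$. If $u<\sqrt R$, then $u=B$ and $\ell\ge\frac12\log(R+1)$, so it suffices to evaluate each block separately.

Otherwise, evaluate $q$ independent, uniformly random unions of blocks. Two distinct count vectors differ by an integer vector with $\ell_1$-norm at most $2R$ and support size $1\le d\le2u$. There are at most
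$$\binom Bd2^d\binom{2R}d\le(4e^2uv/d^2)^d$$
such differences for each $d$. By (F3), each goes undetected with probability at most $(d+1)^{-q/2}$. The total failure probability is at most $\sum_{d\le2u}2^{-d}<1$, provided that
$$q\ge\frac{2d\log(8e^2uv/d^2)}{\log(d+1)}\qquad(1\le d\le2u).$$
Write $d=2ue^{-y}$ with $y\ge0$. Then $\log(8e^2uv/d^2)\le(3+2y)\ell$ and $\log(2u+1)\le(1+\frac32y)\log(d+1)$. Since $(3+2y)(1+\frac32y)\le7e^y$, we may take $q=\lceil28u\ell/\log(2u+1)\rceil$. This has the required order, because $u\ge\sqrt R$. ∎

## 5 Theorem and proof

We can now show that the price of a score is, up to a constant factor, the number of evaluations needed to reach it.

**Theorem 5 (Main result).** *Let $1\le P\le M-1$.*

**(a)** *For every $k\ge0$, the output of every $k$-tuned classifier satisfies*
$$\mathbb EQ\le5000(k+1),\qquad\mathbb E\chi\le1152(k+1)\log\big(e(k+1)\big).$$
*In particular, for every positional-invariant $\mu$, scoring at least $z$ with probability at least $\delta>0$ requires $k+1\ge\delta Q_\mu(z)/5000$.*

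**(b)** *For every $\delta\in(0,1)$ there is a constant $C_\delta$, depending only on $\delta$, with the following property. For every monotone positional-invariant $\mu$ and every attainable $z$, some blockwise Dutch Draw classifier scores at least $z$ with probability at least $1-\delta$, using at most $C_\delta(1+Q_\mu(z))$ evaluations.*

*Consequently, for every monotone positional-invariant measure,*
$$1+k^*_\mu(z)\asymp1+Q_\mu(z),$$
*with constants that do not depend on $M$, $P$, $\mu$ or $z$.*

Hence any score that an adaptive classifier reaches with constant probability is also reached by a blockwise Dutch Draw, with at most a constant factor more in $k+1$.

*Proof of (a).* By conditioning on its randomness, we may assume that the classifier is deterministic. By flipping, we may assume that $P\le N$ and that the output always has $\hat P\le M/2$. Then $\nu=\hat Pp$ and $\mathrm{TP}=\nu+\Delta$. We evaluate the output as well, for a total of $\kappa=k+1$ evaluations.

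**Step 1: reduction to a linear strategy.** Match each positive sample with its own negative sample. After shuffling, pair $i$ occupies two positions $u_i<v_i$. Let $W$ record these positions, and let $Z_i=1$ if the positive sample is at $u_i$, and $Z_i=0$ otherwise. Given $W$, the vector $Z$ is uniform on $\{0,1\}^P$. A submission $y$ has
$$\sum_iy_{v_i}+\sum_i(y_{u_i}-y_{v_i})Z_i$$
true positives. Given $W$, the classifier thus follows a linear strategy with $\kappa$ rounds, which we extend by zero queries on impossible histories. Let $G_W$ be its function $G$. The quantities $\hat{\mathbf Y}$, $\Delta$ and $\nu$ are functions of $(W,T)$. They are also functions of $\mathbf Y_\pi$.

**Step 2: the information bound.** Fix an integer $m\ge1$ and put
$$\ell=\frac{m\varepsilon}6\mathbf 1_{\{m\varepsilon\le1\}},\qquad\lambda_i=\ell\operatorname{sign}(\Delta)\big(\hat Y_{u_i}-\hat Y_{v_i}\big).$$
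The product $(\hat Y_{u_i}-\hat Y_{v_i})(2Z_i-1)$ is the prediction for the positive sample of pair $i$ minus the prediction for its negative sample. Given $\mathbf Y_\pi$, each of these samples is uniformly placed among the positions with its label. Therefore
$$\sum_i\mathbb E[\lambda_i(2Z_i-1)\mid\mathbf Y_\pi]=\ell\operatorname{sign}(\Delta)\Big(\mathrm{TP}-\frac{(\hat P-\mathrm{TP})P}N\Big)=\frac MN\,\ell|\Delta|\ge\ell|\Delta|,$$
$$\sum_i\mathbb E[\lambda_i^2\mid\mathbf Y_\pi]\le\ell^2\Big(\mathrm{TP}+\frac{\hat PP}N\Big)\le\ell^2(s+2\nu)\le3\ell^2s.$$
Apply Lemma 3 given $W$, and average over $W$. Since $\ell|\Delta|-3\ell^2s/m=\frac{m\chi}{12}\mathbf 1_{\{m\varepsilon\le1\}}$, we obtain
$$m\,\mathbb E\big[\chi\mathbf 1_{\{m\varepsilon\le1\}}\big]\le48\,\mathbb EG_W(1/m).$$
Divide by $m(m+1)$ and sum over $m\le\kappa$. By the monotonicity of $G_W$ and Lemma 2,
$$\mathbb E\Big[\chi\sum_{m\le\min(\kappa,1/\varepsilon)}\frac1{m+1}\Big]\le48\,\mathbb E\int_{1/(\kappa+1)}^1G_W\le48\kappa\log(64e\kappa^3)\le288\kappa\log(e\kappa).$$
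For $y\ge1$ we have $\sum_{1\le m\le y}1/(m+1)\ge\frac12\max(1,\log y)\ge\frac14\log(ey)$. Thus
$$\mathbb E\Psi\le1152\kappa,\qquad\text{where }\Psi=\chi\,\frac{\log\big(e\min(\kappa,1/\varepsilon)\big)}{\log(e\kappa)}.\tag{10}$$
As $\chi\le\Psi\log(e\kappa)$, this proves the bound on $\mathbb E\chi$.

Next, we claim that for $\Delta\ne0$,
$$Q^\circ:=\frac{\chi\log(e/\varepsilon)}{\log(e+s)}\le2\Psi+\kappa.\tag{11}$$
There are three cases.

- If $s\le\kappa$, then $Q^\circ\le s\varepsilon^2\log(e/\varepsilon)\le\kappa$.
- If $s>\kappa$ and $1/\varepsilon\le\kappa$, then $\log(e+s)\ge\frac12\log(e\kappa)$ gives $Q^\circ\le2\Psi$.
- If $1/\varepsilon>\kappa$, then $\Psi=\chi$. The identity $\log(e/\varepsilon)=1+\frac12\log s+\frac12\log(1/\chi)$ gives $Q^\circ\le\frac32\chi+1$.

**Step 3: predictions far above chance.** It remains to handle the factor $\log\frac1{1-\varepsilon}=\log(s/\nu)$, which matters when positives are rare. We use a local form of the description-length argument. For integers $1\le r\le P$ and real $y>0$,
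$$\mathbb P(\mathrm{TP}\ge r,\ \nu\le y)\le(r+1)^k(2ey/r)^r.\tag{12}$$
To prove this, fix $r$ positive samples and condition on the positions of the other positives. Given the earlier answers, each evaluation now has at most $r+1$ possible answers. So there are at most $(r+1)^k$ possible outputs. The $r$ samples occupy a uniformly random subset of the $N+r\ge M/2$ free positions. A fixed output with $\nu\le y$ covers all of them with probability at most $(2\hat P/M)^r\le(2y/P)^r$. A union bound over the outputs and the $\binom Pr\le(eP/r)^r$ choices of samples gives (12).

Define
$$F=\max\Big(0,\ \frac{\mathrm{TP}\,\log\big(\mathrm{TP}/(2e\nu)\big)}{\log(\mathrm{TP}+1)}\Big),$$
with $F=0$ if $\mathrm{TP}=0$. By (12), $\mathbb P(\mathrm{TP}=r,F\ge f)\le(r+1)^{k-f}$ for $f>0$. Summing over $r$ gives $\mathbb P(F\ge k+2+y)\le2^{-y}$ for $y\ge0$. Hence $\mathbb EF\le k+4$.

If $\Delta<0$, then $s\le2\nu$. If $\Delta>0$, then $\chi\le s=\mathrm{TP}$ and $\log(s/\nu)\le2+\log(\mathrm{TP}/(2e\nu))$. In both cases $Q\le2Q^\circ+F$. By (10) and (11),
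$$\mathbb EQ\le4\cdot1152\kappa+2\kappa+k+4\le5000\kappa.$$
A score of at least $z$ implies $Q\ge Q_\mu(z)$, so the last claim of (a) follows from Markov's inequality. ∎

*Proof of (b).* Implied constants may depend on $\delta$. Take a prediction that attains $Q_\mu(z)$, and let $\Delta^*$ be its excess. By monotonicity, it suffices to output a vector with the same number of ones and excess at least $\Delta^*$.

After flipping, we have $p\le1/2$ and must output $j\le M/2$ ones. The goal becomes either $\Delta\ge\Delta^*$ (*upward*) or $-\Delta\ge\Delta^*$ (*downward*). The case $j=0$ is trivial, so let $\nu=jp>0$. Put $x=\max(\Delta^*,0)$ and $s=\nu+x$. If $x>0$, then
$$Q_\mu(z)=\frac{x^2\log\big(s^2/(\nu x)\big)}{s\log(e+s)},\qquad\frac{s^2}{\nu x}\ge\max\Big(4,\frac\nu x,\frac s\nu\Big).\tag{13}$$
Let $a=3200/\delta$.

**Case 1: $\nu\ge4a$ and $x\le\nu/(4a)$.** Set $B=\lceil a(1+x^2/\nu)\rceil$, so that $B\le\nu$. Write $j=b_1+\dots+b_B$ with integers $b_i\ge j/(2B)$. Take $2B$ disjoint blocks, two of each size $b_i$, and let $\xi_i,\xi_i'$ be their numbers of positives. In each pair, label one block positive: the one with the larger count for the upward goal, and the one with the smaller count for the downward goal. Label all other positions negative. The resulting number $f$ of true positives satisfies
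$$\mathbb Ef=\nu\pm\tfrac12\sum_i\mathbb E|\xi_i-\xi_i'|.$$

We have $\mathbb E[\xi_i-\xi_i'\mid\xi_i]=\frac M{M-b_i}(\xi_i-b_ip)$ and $\operatorname{Var}\xi_i\ge b_ip/4\ge\nu/(8B)\ge1/8$. Jensen's inequality and (F2) give $\mathbb E|\xi_i-\xi_i'|\ge\frac1{10}\sqrt{\nu/B}$. So $\mathbb Ef$ differs from $\nu$, in the required direction, by at least
$$\frac{\sqrt{\nu B}}{20}\ge\frac{\sqrt{a(\nu+x^2)}}{20}\ge x+2\sqrt{\nu/\delta}.$$

A swap of two positions changes $f$ by at most $1$. It changes $f$ only if it meets a block, which holds for at most $2jM$ swaps, and only if the two labels differ, which has probability at most $2p$. By (F1), $\operatorname{Var}f\le2\nu$. By Chebyshev's inequality, $f$ misses the goal with probability at most $\delta/2$.

The blocks contain at most $R=\lceil4\nu/\delta\rceil$ positives with probability at least $1-\delta/2$. On that event, Lemma 4 finds the counts. The number of evaluations is
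$$\lesssim\frac{B\log(e\nu/B)}{\log(e+\nu)}\lesssim1+\frac{(x^2/\nu)\log(e\nu^2/x^2)}{\log(e+\nu)}\lesssim1+Q_\mu(z).$$
The fraction in the middle is read as zero if $x=0$. The last step uses (13) and $s\le2\nu$.

**Case 2: $\nu<4a$ or $x>\nu/(4a)$.** Here
$$\frac{s\log(es/\nu)}{\log(e+s)}\lesssim1+Q_\mu(z).\tag{14}$$
Indeed, if $x>\nu/(4a)$, then $s\lesssim x$ and (13) applies. Otherwise $s\le2\nu<8a$, and the left side is bounded.

Use a window consisting of the first $w=\min\big(M,\lceil4(1+s)/(\delta p)\rceil\big)$ positions, and let $\xi$ be its number of positives. If $w=M$, then $\xi=P$. If $w<M$, then $\operatorname{Var}\xi\le wp$ and $wp\ge4/\delta$. In both situations,
$$wp/2\le\xi\le3wp/2$$
with probability at least $1-\delta$. We work on this event, on which $\xi\le R:=\lceil7(1+s)/\delta\rceil$.

For the upward goal, $\nu+\Delta^*$ is an attainable integer value of $\mathrm{TP}$. It therefore suffices to cover $r=\lfloor s\rfloor$ positives, and $r\le\min(j,P)$. If $r=0$, no evaluation is needed. Otherwise $s\ge1$, and the window contains at least $r$ positives. Split it into blocks of size $\lfloor j/r\rfloor$, the last one possibly smaller. There are $O(s^2/\nu)$ blocks, and $R\asymp s$. By Lemma 4, the number of evaluations needed to find their counts is of at most the order in (14). Some collection of at most $r$ blocks contains at least $r$ positives, and it occupies at most $j$ positions. Label these positions positive, and add others until there are $j$.

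For the downward goal, split the window into blocks of size $\lfloor1/(2p)\rfloor$, the last one possibly smaller. There are $O(1+s)$ blocks, so Lemma 4 finds their counts with $O((1+s)/\log(e+s))$ evaluations. By (14), this is $O(1+Q_\mu(z))$. The blocks that contain a positive occupy at most $\xi/(2p)$ positions. The other blocks thus occupy at least $w/4\ge j$ positions if $w<M$, and at least $M/2\ge j$ positions if $w=M$. Labeling $j$ of them positive gives $\mathrm{TP}=0$, which meets the goal. ∎

Finally, we return to the criterion of Pries et al., the expected score on a shuffled test set.

**Corollary 6.** *Fix $p=P/M\in(0,1)$ and $\beta>0$. There is a $k_0$ such that, for $k_0\le k\le M/\log M$, the largest gain over the Dutch Draw baseline has the following order. All constants depend only on $p$ and $\beta$.*

| | Measure | $V_k(\mu)-V_0(\mu)$ |
|---|---|---|
| (i) | $F_\beta$, threat score, and accuracy if $p\ne1/2$ | $\asymp k\log k/M$ |
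| (ii) | Matthews correlation coefficient | $\asymp\sqrt{k\log k/M}$ |
| (iii) | balanced accuracy and Cohen's kappa, if $k\le\sqrt M$ | $\asymp\sqrt{k/M}$ |

*Proof.* Let $d_0=\min(\hat P,M-\hat P)$. Since $|\Delta|\le d_0$ and $p$ is fixed, we have $s\asymp d_0$, and $\chi\asymp\Delta^2/d_0$ whenever $d_0>0$.

*Upper bounds.* Each measure in (i) is a smooth function of $(\hat P/M,\Delta/M)$ on the compact convex region of feasible values. On the line $\Delta=0$, its derivative is bounded away from zero. On this line it is therefore largest at a constant prediction, with score $z_0$, say. For suitable $c,C>0$,
$$\mu\le z_0+\frac{C|\Delta|-cd_0}M\le z_0+O(\chi/M).$$
Theorem 5(a) gives $V_k\le z_0+O(k\log k/M)$. With $k=0$, it also gives $z_0\le V_0\le z_0+O(1/M)$.

For (ii), we have $V_0=0$ and $\mathrm{MCC}\lesssim\sqrt{\chi/M}$. Theorem 5(a) and Jensen's inequality give the bound.

For (iii), $\mu-V_0$ equals $\Delta/M$ times a positive factor of order one. If $\varepsilon\le s^{-1/8}$, then $\chi\lesssim Q$, so $|\Delta|=\sqrt{s\chi}\lesssim\sqrt{MQ}$. Otherwise $|\Delta|=\chi/\varepsilon\le M^{1/8}\chi$. For $k\le\sqrt M$, it follows that
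$$\mathbb E|\Delta|\lesssim\sqrt{Mk}+M^{1/8}k\log k\lesssim\sqrt{Mk}.$$

*Lower bounds.* Suppose that $z\ge V_0$ and $C_{1/2}(1+Q_\mu(z))\le k-1$. Run the classifier of Theorem 5(b) and evaluate its output. If the score is below $z$, replace the output by a fresh optimal Dutch Draw, whose expected score is $V_0$ for every order of the labels. This shows that
$$V_k-V_0\ge(z-V_0)/2.$$

For (i), correct $d=\lfloor c'k\log k\rfloor$ errors of the constant prediction with score $z_0$. For (ii), do the same with the all-zero prediction. The price is $O(d/\log(e+d))$, which fits the budget if $c'$ is small and $k_0$ is large. The score exceeds $V_0$ by order $d/M$ in (i) and $\sqrt{d/M}$ in (ii). For (iii), take $\hat P=\lfloor M/2\rfloor$ and an excess within $1$ of $c'\sqrt{kM}$. The price is $O(c'^2k)$, and the score exceeds $V_0$ by order $\sqrt{k/M}$. ∎

## 6 Discussion and conclusion

The Dutch Draw is the optimal input-independent baseline on a fresh test set. We have shown that its blockwise version is optimal on a reused one, up to a universal factor in the number of evaluations. One formula gives this number for all monotone positional-invariant measures, all class ratios and all attainable scores. It also shows that measures respond differently to reuse. Counting all possible transcripts would put a factor $\log M$ next to $k$ in every row of Corollary 6. The correct factor is $\log k$ in the first two rows, and a constant in the third.

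Two limitations should be kept in mind. First, the theorem of Pries et al. is exact for $k=0$, whereas our extension determines orders of magnitude. The constants are large and have not been optimized, so the bounds are not yet usable as numerical thresholds. Second, we count evaluations and not computation. Lemma 4 is an existence result and does not provide a fast way to decode the counts.

Several questions remain open here. Theorem 5(a) bounds the mean of the price, and we have not proved an exponential tail bound for it. Monotonicity is used only in part (b), and for a non-monotone measure the cost of hitting an exact value of $\mathrm{TP}$ may also matter. Finally, it would be useful to have a price for multiclass confusion matrices with constants that do not depend on the number of classes.
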